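# Undecidability of the oracle property of the broken adaptive Liu-type estimator in multicollinear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The broken adaptive Liu-type (BALT) estimator is intended for multicollinear regression, but its oracle theorem assumes that the eigenvalues of the correlation matrix stay away from zero. We show that no checkable necessary and sufficient condition can replace this assumption. Fix a rational Liu parameter $d\neq0$. To each Turing machine we attach a sequence of standardized regression problems of one fixed dimension, with Gram matrices, coefficients and tuning parameters given by rational functions of a root of the sample size $n$. All other assumptions of the oracle theorem hold, and least squares is consistent. With probability tending to one, the BALT iteration started at the ridge estimator converges. Its limit has the oracle property if the machine runs forever, and omits a relevant variable if the machine halts. Consequently, if ZFC is consistent, there is a sequence on which the oracle property is true but unprovable in ZFC. If $d$ may grow with $n$, the smallest eigenvalue can be kept above $n^{-\epsilon}$. In contrast, under Gaussian errors the same question is decidable for the Lasso, the elastic net and the adaptive Lasso.

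**Keywords:** Liu-type estimator; Broken adaptive ridge; Multicollinearity; Oracle property; Variable selection; Undecidability.

## 1 Introduction

Highly correlated predictors make least squares unstable. Ridge regression [1] and Liu-type estimators [2] reduce the instability, but they do not select variables. The Lasso [3] does select, and SCAD [4] and the adaptive Lasso [5] can attain the oracle property: they find the true model and estimate it as well as if it were known. For the Lasso, an explicit inequality in the Gram matrix is almost necessary and sufficient for consistent selection [6].

The broken adaptive ridge (BAR) estimator is defined differently, as the limit of a sequence of reweighted ridge fits. Dai et al. [7] proved its oracle property, and Cubadda et al. [8] recently gave high-dimensional error bounds under restricted curvature. Lukman, Ali and Adewuyi [9] added a Liu term to each fit to obtain BALT. Their motivation is multicollinearity. Their oracle theorem, however, assumes a uniformly well-conditioned design. It is natural to ask for the exact condition that should replace this assumption.

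We prove that no such condition can be checked by an algorithm. We consider sequences of regression problems described by finitely many rational functions. On this class the oracle property of BALT with a ridge start is undecidable, even when the dimension and $d\ne0$ are fixed and every other assumption of [9] holds. Every sufficient condition that can be verified by a finite computation therefore misses infinitely many valid cases. The difficulty comes from the estimator. On the same class, with Gaussian errors, one algorithm decides the oracle property for the usual penalized least squares estimators.

Undecidability has appeared in learning theory before. The example of Ben-David et al. [10] rests on the continuum hypothesis. In [11] and [12], the hypothesis class or the learning algorithm is given by an arbitrary program. Bastounis et al. [13] show that the support of a Lasso solution cannot always be computed from inexact data, because some inputs are ill posed. Our result concerns one published estimator in the ordinary linear model, and it holds with probability tending to one under sampling noise.

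The method builds on neural computation. Kilian and Siegelmann [14] simulated counter machines by recurrent networks with a smooth activation. Orponen [15] used weights of very different sizes to make a symmetric network act as a directed one. Šíma et al. [16] showed that symmetric analog networks are universal when given an external clock. We borrow these three ideas. Here the clock must come from the estimator itself, the initial state must be the ridge estimate, and the iteration must finally converge to an efficient estimate.

Section 2 recalls the estimator and Section 3 states the results. Section 4 simulates a counter machine by a network of reciprocals, and Section 5 builds the regression example. Section 6 concludes. Proofs are in the Appendix.

## 2 Estimation and variable selection methods

Consider the model
$$y=Z\theta_0+\varepsilon ,\tag{1}$$
where $Z\in\mathbb R^{n\times p}$ has full column rank and centered columns of squared norm $n$. Write $A=Z^\top Z$, $\Sigma_n=A/n$ and $\theta^{LS}=A^{-1}Z^\top y$. Following equations (8)–(9) and Remark 1 of [9], BALT starts at the ridge estimator $\hat\theta^{(0)}=(A+\xi_nI)^{-1}Z^\top y$ and iterates $\hat\theta^{(t+1)}=f(\hat\theta^{(t)})$, where
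$$f(\tilde\theta)=\arg\min_\theta\Big\{\|y-Z\theta\|^2+\lambda_n\sum_{j=1}^p\frac{(\theta_j+d\,\tilde\theta_j\theta^{LS}_j)^2}{\tilde\theta_j^2}\Big\}.\tag{2}$$
The BALT estimator is $\hat\theta^*=\lim_t\hat\theta^{(t)}$, when this limit exists. The choice $d=0$ gives BAR.

The normal equations for $\theta^+=f(\tilde\theta)$ are
$$\theta_j^+=\lambda_n^{-1}\tilde\theta_j^2\,[A(\theta^{LS}-\theta^+)]_j-d\,\theta_j^{LS}\tilde\theta_j .\tag{3}$$
They have a unique solution even when some $\tilde\theta_j$ vanish, and we use them to define $f$ everywhere.

## 3 Large-sample properties of BALT

### 3.1 Oracle property

Let $\theta_0$ have $q$ nonzero entries, with smallest and largest absolute values $b_{0n}$ and $b_{1n}$. The assumptions of [9, Theorem 1] are the following.

(C1) The errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.

(C2) The eigenvalues of $\Sigma_n$ are bounded away from zero and infinity.

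(C3) The quantities $pq/\sqrt n$, $\ \xi_nb_{1n}/\sqrt n$, $\ \sqrt{p/n}/b_{0n}$ and $\lambda_nb_{1n}\sqrt{q/n}/b_{0n}^2$ tend to zero.

To pose a decision problem, we need a finite description of a sequence of regressions.

**Definition 1.** A *rational family* consists of a dimension $p$, an integer polynomial $n(m)\to\infty$, and values $A(m)$, $\theta_0(m)$, $\lambda_n(m)$, $\xi_n(m)$, $d(m)$ whose entries are rational functions of $m$ with rational coefficients. For large $m$, the matrix $A(m)$ must be positive definite with diagonal $n(m)$, and $\lambda_n,\xi_n$ must be positive. The design is any centered matrix with Gram matrix $A(m)$. Limits are taken as the integer $m$ tends to infinity.

**Definition 2.** Let $\hat\theta^{or}$ be least squares on the true support. An estimator $\hat\theta$ has the *oracle property* if, with probability tending to one, it exists and has the true support, and if $\|Z(\hat\theta-\hat\theta^{or})\|\to0$ in probability.

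By the Cauchy–Schwarz inequality, each standardized linear contrast of such an estimator differs from that of $\hat\theta^{or}$ by $o_p(1)$. For Gaussian errors this gives the normal limit in [9, Theorem 1(ii)].

We use Minsky's theorem [17, Chapter 14] in the following form. There are a two-counter program $\Pi$ and a computable map from Turing machines to integers $k\ge0$ such that $\Pi$, started with counters $(k,0)$, halts exactly when the Turing machine halts on the empty tape.

**Theorem 1** (Undecidability)**.** *Fix a rational $d\ne0$ and assume (C1). There are integers $p,N$ and rational families $\mathcal F_0,\mathcal F_1,\dots$ of dimension $p$, computable from the index $k$, with the following properties for large $m$.*

*(i) Only the Gram matrix depends on $k$. We have $q=p-1$ and*
$$n=m^N,\quad \lambda_n=n^{1/6},\quad \xi_n=\tfrac12n^{1/12},\quad b_{0n}=n^{-1/60}/|d|,\quad b_{1n}=3n^{1/5}.$$
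*In particular, (C3) and the upper bound in (C2) hold. Moreover $\|A^{-1}\|=O(n^{-1/12})$, and least squares hard-thresholded at $n^{-1/30}$ has the oracle property.*

*(ii) The BALT estimator exists with probability at least $1-p\sigma^2/m^2$.*

*(iii) If $\Pi$ does not halt on $k$, then BALT has the oracle property on $\mathcal F_k$.*

*(iv) If $\Pi$ halts on $k$, then with probability at least $1-p\sigma^2/m^2$ BALT sets a specified relevant coefficient to zero. The absolute ratio of this coefficient to its least squares standard error tends to infinity.*

The proofs in [9] also use $p/\lambda_n\to0$ and bounded $d$. Both hold here, so only the lower bound in (C2) is given up. In case (iv), both selection consistency and the normal limit fail.

**Corollary 1.** *Assume (C1) and fix a rational $d\ne0$.*

*(a) Suppose an algorithm accepts only rational families on which BALT has the oracle property, and may reject or run forever otherwise. Then it fails to accept infinitely many $\mathcal F_k$ on which BALT has that property.*

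*(b) If ZFC is consistent, there is a $k$ such that BALT has the oracle property on $\mathcal F_k$ but ZFC does not prove this.*

**Corollary 2** (Mild multicollinearity)**.** *Assume (C1) and let $\epsilon>0$. If $|d|$ may grow with $n$, there are rational families of fixed dimension, computable from $k$, that satisfy (C3), statements (ii)–(iv), and $n^{-\epsilon}\le\lambda_{\min}(\Sigma_n)\le\lambda_{\max}(\Sigma_n)\le p$.*

### 3.2 Comparison with other estimators

Call an estimator *semialgebraic* if it is a partial function of $Z^\top Z$, $Z^\top y$ and its tuning parameters whose graph is given by a first-order formula over the real field with rational coefficients. Examples are:

- ridge regression, the Lasso and the elastic net;
- the adaptive Lasso with least squares weights and a rational exponent;
- the global SCAD or $\ell_0$ minimizer, when it is unique;
- any fixed number of BALT steps followed by thresholding.

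**Theorem 2** (Decidability)**.** *Let the errors be $N(0,1)$. There is an algorithm that takes a rational family and a semialgebraic estimator, with tuning parameters in $\mathbb Q(m)$, and decides whether the oracle property holds.*

## 4 Simulation of a counter machine

For a vector $x$, let $x^{-1}$ be the vector of reciprocals. When the Liu term dominates the penalty in (2), a BALT step is close to a map $x\mapsto\beta-Wx^{-1}$. This section constructs such a map that runs $\Pi$.

From now on $m$ is large. Constants in $O(\cdot)$ and rates in $o(\cdot)$ may depend on $k$ and $d$, but not on the iteration number or the data. Put $\eta=m^{-40}$.

### 4.1 The machine

The program starts at line 1. Each line $i\ge1$ is of one of two kinds. An increment line adds one to a counter and jumps. A test line jumps to one line if a counter is zero, and otherwise subtracts one and jumps to another. Line 0 means halt, and we let it jump to itself.

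Let $\pi_i$ indicate that the current line is $i$. Encode the configuration by a vector $v$ of nonnegative integers that lists:

- the numbers $1-\pi_0,1-\pi_1,\dots$;
- the two counters;
- for each test line $i$, the sum of $1-\pi_i$ and the counter tested there.

Put $\zeta_j(v)=1\{v_j=0\}$. Then $\zeta_1(v)=1$ exactly when the program has halted. The next line indicators and the counter increments are linear in $\zeta(v)$. Hence the successive configurations satisfy
$$v^{t+1}=\bar v+Cv^t+D\zeta(v^t)\tag{4}$$
for fixed integer arrays $\bar v,C,D$. The matrix $C$ reads only the two counters, preserves them, and copies them to the coordinates of the third kind. Thus $C^2=C$.

### 4.2 A network of reciprocals

Define rational numbers $\alpha_i$ by
$$\Gamma(s)=\frac{225s^2+274s+120}{(s+1)(s+2)\cdots(s+5)}=\sum_{i=1}^5\frac{\alpha_i}{s+i}.$$
The numerator consists of the three lowest terms of the denominator. So $\Gamma(s)=1+O(s^3)$ at zero and $\Gamma(s)=O(s^{-3})$ at infinity.

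A *register* $r$ has six entries for each coordinate of $v$. Define an encoding $E$ and two decodings $\chi$ and $L$ by
$$E(v)_{j,i}=v_j+i/m\quad(1\le i\le5),\qquad E(v)_{j,6}=v_j+m^4,$$
$$\chi_j(r)=\frac1m\sum_{i=1}^5\frac{\alpha_i}{r_{j,i}},\qquad L_j(r)=m^4-\frac{m^8}{r_{j,6}}.$$
Both decodings are affine in $r^{-1}$. We can therefore write
$$E\big(\bar v+CL(r)+D\chi(r)\big)=\beta_0-W_0r^{-1},\tag{5}$$
where $\beta_0$ and $W_0$ have entries $O(m^8)$.

The *clock* is the map $c\mapsto(14,-7)^\top-W_cc^{-1}$ on $\mathbb R^2$, where
$$W_c=\frac13\begin{pmatrix}28&32\\-20&-28\end{pmatrix}=\begin{pmatrix}28/15&-4/3\\-4/3&7/6\end{pmatrix}\begin{pmatrix}5&0\\0&-8\end{pmatrix}.\tag{6}$$
The symmetric factor has determinant $2/5$ and is positive definite. Substitution shows that the clock has the positive three-cycle
$$c_{(0)}=(1,4)\ \mapsto\ c_{(1)}=(2,2)\ \mapsto\ c_{(2)}=(4,1)\ \mapsto\ c_{(0)}.$$
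The three points $c_{(\ell)}^{-1}$ are affinely independent. With indices modulo 3, let $\mu_\ell(c)$ be the affine function of $c^{-1}$ that equals 0 at $c_{(\ell-1)}$ and 1 at the other two points of the cycle.

The state of the network is $x=(c,r_0,r_1,r_2,g)$, where $g$ is a scalar output. Define $x^+=F(x)$ by
$$\begin{aligned}c^+&=(14,-7)^\top-W_cc^{-1},\\ r_\ell^+&=\beta_0-W_0r_{\ell-1}^{-1}-W_0^\top r_{\ell+1}^{-1}-m^9r_\ell^{-1}+m^{14}\mu_\ell(c)\mathbf 1,\\ g^+&=4-3\textstyle\sum_{\ell}\chi_1(r_\ell)-\eta/g .\end{aligned}\tag{7}$$
Thus $F(x)=\beta-Wx^{-1}$, where $\beta$ and $W$ have entries $O(m^{14})$ and $\beta_g=4$. The clock keeps two registers so large that their reciprocals are negligible. The third holds the configuration. The initial state is
$$x^\circ=\big(c_{(0)},\,E(v^0),\,m^{14}\mathbf 1,\,m^{14}\mathbf 1,\,4\big).$$

**Lemma 1.** *Let $t_1\le2\log_2m$. Suppose $x^0=x^\circ+O(\eta)$ and $x^{t+1}=F(x^t)+O(\eta)$ for $t<t_1$. Then for every $t\le t_1$, all coordinates of $F(x^t)$ are at least $3/(4m)$, and its $g$-coordinate is $4-3\zeta_1(v^t)+o(1)$.*

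In a regression, the weight matrix must be a positive definite matrix times a diagonal one. The next lemma provides this factorization up to a small error.

**Lemma 2.** *There are a positive definite matrix $R$ and a diagonal matrix $K$, with entries in $\mathbb Q(m)$ not depending on $k$, such that*
$$\|R\|+\|RK-W\|=O(m^{-106}),\qquad 1\le|K_{jj}|\le 8m^{360}.$$

## 5 Example: a design that runs the machine

We add two scalar coordinates to the network. The *timer* $a$ stays negligible for about $\log_2m$ steps. It then grows and moves the network coordinates to their true values. The *flag* $h$ is driven to zero if the machine halts well before that time.

Let $J$ index the coordinates of $(a,x,h)$, and let $e_g$ be the unit vector of $g$. Define a positive definite matrix $\Omega$ on $\mathbb R^J$ by
$$\psi^\top\Omega\psi=\eta(\psi_a+\mathbf 1^\top\psi_x+\psi_h)^2+(\psi_x+\psi_he_g)^\top R(\psi_x+\psi_he_g)+\psi_h^2.\tag{8}$$
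Its entries are rational functions of $m$ and do not involve $k$. So some fixed power $P\ge m^{400}$ of $m$ bounds $\|\Omega\|$, $\|\Omega^{-1}\|$ and $\|K\|$. Put
$$B=P^{10},\qquad n=B^{60},\qquad\lambda_n=B^{10},\qquad\xi_n=B^5/2 .$$
Define four vectors in $\mathbb R^J$:
$$\kappa=(1/B,\ \operatorname{diag}K,\ 1/B),\qquad u^*=(B,\ \beta+B\mathbf 1,\ 4+B),$$
$$z=\big((1+1/m)\eta/B,\ x^\circ,\ 2\big),\qquad w=2(u^*-z).$$

The regression has a pair of almost identical predictors for each $j\in J$, a further pair indexed by $0$, and one irrelevant predictor. Thus $p=2|J|+3$. Write the coefficients of pair $j$ as $(s_ju_j,\ s_j\bar u_j)$, with scales
$$s_j=\frac{\kappa_j}{d\,u^*_j}\quad(j\in J),\qquad s_0=B^{12}.$$
Put $U=(u,\bar u)$ and $\delta=(u-\bar u)/2$. We continue to write $u_J=(a,x,h)$.

The true parameter has last coordinate zero, and its scaled value $U^*$ is
$$u_J=\bar u_J=u^*,\qquad(u_0,\bar u_0)=(3,1).$$
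The Gram matrix is defined by
$$\theta^\top A\theta=\lambda_n\,\delta^\top Q\delta+\sum_{j\in J\cup\{0\}}n_js_j^2(u_j+\bar u_j)^2+n\theta_p^2,\tag{9}$$
where
$$\delta^\top Q\delta=(\delta_J-w\delta_0)^\top\Omega^{-1}(\delta_J-w\delta_0)+B^{19}\delta_0^2,\qquad n_j=n-\frac{\lambda_nQ_{jj}}{4s_j^2}.$$
For $j\in J$ we have $|s_j|\le1$ and $1/|s_j|=O(B^2)$. Also $Q_{00}=O(B^{19})$. Hence every $n_j$ is $n-O(B^{15})$, and $A$ is positive definite with diagonal $n$. This defines $\mathcal F_k$. The input $k$ enters only through $w$.

The pairs serve two purposes. In each pair $j\in J$ the true coefficients are equal, so the penalty's bias cancels in the poorly identified direction. In pair $0$ they are unequal, and ridge shrinkage of their difference moves $u_J$ to the required initial state $z$.

## 6 Concluding remarks

The eigenvalue assumption in the oracle theorem for BALT cannot be replaced by a checkable exact criterion. Sufficient conditions may be improved, but by Corollary 1 each one leaves out infinitely many valid cases, already in one fixed dimension.

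This is a worst-case result about the exact limit of the iteration. The exponent $N$ is very large, and we make no claim about typical data. The coefficients vary with $n$, as (C3) permits. The ridge start matters: from the least squares start, Steps 2, 3, 5 and 6 of the proof give the oracle property on every $\mathcal F_k$. The Liu term supplies both the reciprocal activation and the clock, so the argument does not cover BAR. We leave the case $d=0$ open.

## Appendix: Proofs of the Main Results

*Proof of Lemma 1.* On $\{c\ge1/2\}$ the clock map is 80-Lipschitz in the maximum norm. Hence $c^t=c_{(t)}+O(128^t\eta)=c_{(t)}+O(m^{-26})$.

We prove the following by induction on $t$:

- the register with index $t\bmod3$ is within $m^{-4}$ of $E(v^t+e^t)$ in each entry, for some $\|e^t\|_\infty\le m^{-2}$;
- all entries of the other two registers are at least $m^{14}/2$;
- $g^t\ge1/2$.

These hold at $t=0$ with $e^0=0$. Assume them at time $t$, and let $r$ be the register with index $t\bmod3$. Its entries are at least $0.9/m$, and $v^t=O(\log m)$. Therefore
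$$\chi_j(r)=\Gamma\big(m(v_j^t+e_j^t)\big)+O(m^{-3})=\zeta_j(v^t)+O(m^{-3}),\qquad L(r)=v^t+e^t+O(m^{-3}).$$
By (4) and (5), $\beta_0-W_0r^{-1}=E(v^{t+1}+e^{t+1})$ with $e^{t+1}=Ce^t+O(m^{-3})$. Since $C^2=C$, we get $e^{t+1}=O((t+1)m^{-3})$, which is below $m^{-2}$.

For $\ell\equiv t+1$, the remaining terms in (7) are $O(m^{-5})$. For the other two values of $\ell$, the update is $m^{14}\mathbf 1+O(m^{10})$. The two large registers contribute $o(1)$ to $g^+$, so $g^+=4-3\zeta_1(v^t)+o(1)$. This proves the assertions about $F(x^t)$ and completes the induction. □

*Proof of Lemma 2.* Split $x$ into the three blocks $c$, $(r_0,r_1,r_2)$ and $g$. Then $W$ is block lower triangular. Its diagonal blocks are $W_c$, a symmetric matrix $m^9I+O(m^8)$, and $\eta$.

Put $M=m^{120}$, and let $K$ have blocks $K_1=M^3\operatorname{diag}(5,-8)$, $K_2=M^2I$ and $K_3=M$. Let $R$ be the symmetric matrix with blocks $R_{ij}=W_{ij}K_j^{-1}$ for $i\ge j$. The block $R_{11}$ is symmetric by (6).

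The blocks of $RK$ on and below the diagonal equal those of $W$. Those above the diagonal are $O(m^{14}/M)$, as is $R$.

Multiply $R$ on both sides by $\operatorname{diag}(M^{3/2}I,MI,M^{1/2})$. The resulting diagonal blocks have eigenvalues at least $\eta$. The other blocks are $O(m^{14}M^{-1/2})=o(\eta)$. So $R$ is positive definite. □

**Notation.** We work on the event
$$\mathcal E=\{\|Z(\theta^{LS}-\theta_0)\|\le m\}.$$
By (C1) and Markov's inequality, $\Pr(\mathcal E)\ge1-p\sigma^2/m^2$. The last predictor is orthogonal to the others and will be treated separately.

For a positive definite matrix $V$, write $\|x\|_V^2=x^\top Vx$. Let $U^\top GU$ be the form (9) with $\theta_p=0$, divided by $\lambda_n$, and put $H=G^{-1}$. For $\Phi=(\varphi,\bar\varphi)$ and $\psi=\varphi-\bar\varphi$, we have
$$\Phi^\top U=\psi_J^\top(\delta_J-w\delta_0)+(\psi_0+w^\top\psi_J)\delta_0+\tfrac12(\varphi+\bar\varphi)^\top(u+\bar u).$$
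It follows that
$$\Phi^\top H\Phi=\psi_J^\top\Omega\psi_J+\frac{(\psi_0+w^\top\psi_J)^2}{B^{19}}+\sum_j\frac{\lambda_n(\varphi_j+\bar\varphi_j)^2}{4n_js_j^2}.\tag{A.1}$$
Let $H_\infty$ be the matrix of the first term. Then
$$H\succeq H_\infty,\quad\|H\|=O(P),\quad\|H-H_\infty\|=O(B^{-17}),\quad H_{ii}=O(B^{-19})\text{ on pair }0.\tag{A.2}$$

Let $\hat U$ be the scaled least squares estimate. On $\mathcal E$,
$$\|\hat U-U^*\|_G\le mB^{-5},\qquad\|\hat U-U^*\|=O(PB^{-5}).\tag{A.3}$$
For a coordinate $i$ of $U$, put $\kappa_i=d\theta_{0i}$ and $\hat\kappa_i=d\theta_i^{LS}=\kappa_i\hat U_i/U_i^*$. On the pairs in $J$, this agrees with the earlier definition of $\kappa$. With $X=\operatorname{diag}(U)$, equation (3) becomes
$$U_i^+=U_i^2\Phi_i-\hat\kappa_iU_i,\qquad U^+=\hat U-H\Phi,\qquad\Phi=(H+X^2)^{-1}(\hat U+X\hat\kappa).\tag{A.4}$$
Finally, let $\mathcal D$ be the box
$$|u_j|\le4B,\quad B/2\le\bar u_j\le4B\quad(j\in J),\qquad u_0,\bar u_0\in[1/2,4].$$

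**Lemma 3.** *The following hold on $\mathcal E$.*

*(a) Up to errors of at most $B^{-3}$, the ridge estimator has $u_J=z$, $\bar u_J=2u^*-z$ and $(u_0,\bar u_0)=(5/2,3/2)$.*

*(b) Let $U\in\mathcal D$. Then $\|(H+X^2)^{-1}\|\le4P$. Up to errors of at most $B^{-3}$, we have $(u_0^+,\bar u_0^+)=(3,1)$, and the $J$-components of $U^+$ and $\Phi$ equal the unique solution of*
$$u^+=u^*-\Omega(\varphi-\bar\varphi),\quad\bar u^+=2u^*-u^+,\quad u_j^+=u_j^2\varphi_j-\kappa_ju_j,\quad\bar u_j^+=\bar u_j^2\bar\varphi_j-\kappa_j\bar u_j.\tag{A.5}$$
*This solution satisfies $\varphi=O(P^2B)$, $\ u^+,\bar u^+=O(P^3B)$ and $\bar\varphi=O(P^{-7})$.*

*Proof of part (a).* The ridge criterion separates into sums and differences. Each sum $u_j+\bar u_j$ equals its least squares value times $n_j/(n_j+\xi_n/2)$. By (A.3), it is within $O(PB^{-5})$ of its true value.

With $S=\operatorname{diag}(s_j)$, the differences solve $(Q+B^{-5}S^2)\delta=Q\hat\delta$, where $\hat\delta$ is the least squares value. Listing index 0 first, the true value is $\delta^*=(1,0)$. Put $\delta^\circ=(1/2,\,z-u^*)$.

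By the choice of $w$, we have $Q(\delta^\circ-\delta^*)=(-B^{19}/2,0)$. Since $B^{-5}s_0^2=B^{19}$,
$$(Q+B^{-5}S^2)(\delta-\delta^\circ)=Q(\hat\delta-\delta^*)-B^{-5}\big(0,\,S_J^2(z-u^*)\big).$$
Take the inner product with $\delta-\delta^\circ$ and use $\|Q^{-1}\|=O(P)$. This gives $\|\delta-\delta^\circ\|_Q\le mB^{-5}+O(P^{1/2}B^{-4})$. Hence $\|\delta-\delta^\circ\|=O(PB^{-4})=o(B^{-3})$.

*Proof of part (b).* For every vector $\Phi$,
$$\Phi^\top(H_\infty+X^2)\Phi\ge\frac{\|\varphi_J-\bar\varphi_J\|^2}P+\|\bar\varphi_J\|^2+\frac{\varphi_0^2+\bar\varphi_0^2}4\ge\frac{\|\Phi\|^2}{4P}.$$
So the inverses of $H_\infty+X^2$ and $H+X^2$ have norm at most $4P$.

We have $\hat U+X\hat\kappa=O(B^{12})$. By (A.2) and the resolvent identity, replacing $H$ by $H_\infty$ in (A.4) changes $\Phi$ and $U^+$ by $O(P^3B^{-5})$. After this replacement, pair 0 decouples and returns its least squares value.

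On the remaining pairs, replace $(\hat U,\hat\kappa)$ by $(U^*,\kappa)$. By (A.3), this changes $\hat U+X\hat\kappa$ by $O(P^2B^{-5})$. It therefore changes $\Phi$ and $U^+$ by $O(P^4B^{-5})=o(B^{-3})$. The resulting system is (A.5).

On these pairs $U^*+X\kappa=O(PB)$, which gives the bounds on $\varphi$, $u^+$ and $\bar u^+$. Finally, $\bar\varphi_j=(\bar u_j^++\kappa_j\bar u_j)/\bar u_j^2=O(P^3/B)$. □

**Lemma 4.** *On $\mathcal E$, let $U\in\mathcal D$ satisfy $a\ge\eta/B$ and $x\ge1/(2m)$ coordinatewise. Then $U^+\in\mathcal D$, and*
$$a^+=\big(1+O(m^{-3})\big)\frac{Ba^2}{\eta+a^2},\tag{A.6}$$
$$x^+=F(x)+a^+\mathbf 1+O\big(\eta(1+a^+)\big),\tag{A.7}$$
$$h^+=\frac{(g^++o(1))h^2-h/B}{1+h^2}+O(B^{-3}).\tag{A.8}$$

*Proof.* We first treat the solution of (A.5). With $\psi=\varphi-\bar\varphi$, equation (8) gives
$$a^+=B-\eta(\psi_a+\mathbf 1^\top\psi_x+\psi_h),\qquad x^+=\beta+a^+\mathbf 1-R(\psi_x+\psi_he_g),\qquad h^+=g^+-\psi_h.$$
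Combining the last equation with $h^+=h^2(\psi_h+\bar\varphi_h)-h/B$ yields
$$h^+=\frac{(g^++\bar\varphi_h)h^2-h/B}{1+h^2}.$$
This gives (A.8) and $|\psi_h|\le2|g^+|+1$.

Next, $\psi_x=Kx^{-1}+x^+/x^2-\bar\varphi_x$, with coordinatewise division. By Lemma 2,
$$x^+=F(x)+a^+\mathbf 1+O\big(m^{-104}(1+\|x^+\|)\big).$$
Since $F(x)=O(m^{15})$, we obtain $\|x^+\|=O(m^{15}+|a^+|)$. The error term is therefore $O(\eta(1+|a^+|))$.

Eliminating $\psi_a$ from $a^+=a^2(\psi_a+\bar\varphi_a)-a/B$ gives
$$a^+=\frac{(B+\Delta)a^2-\eta a/B}{\eta+a^2},\qquad\Delta=\eta(\bar\varphi_a-\mathbf 1^\top\psi_x-\psi_h)=O(P+m^{-38}|a^+|).$$
Hence $|a^+|\le2B$ and $\Delta=O(Bm^{-3})$. Since $a\ge\eta/B$, the term $\eta a/B$ is at most $a^2$. This proves (A.6), and so $a^+>0$ and (A.7) holds.

The right side of (A.6) is at least $\eta/(2B)$. The errors $B^{-3}$ of Lemma 3(b) are thus absorbed in all three formulas. The formulas give $|u_j^+|\le(1+o(1))B$ for $j\in J$. Lemma 3(b) then gives $U^+\in\mathcal D$. □

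**Lemma 5.** *Let $\mathcal D_1$ be the part of $\mathcal D$ where $u_j\ge B/4$ for all $j\in J$. Let $\mathcal D_2$ be the part where $u_j\ge B/4$ for $j\in J\setminus\{h\}$ and $|h|\le B^{-2}$. On $\mathcal E$, the map $U\mapsto U^+$ is $\frac12$-Lipschitz in $\|\cdot\|_G$ on each of these sets.*

*Proof.* By (A.4), the Jacobian is $H(H+X^2)^{-1}\operatorname{diag}(2U_i\Phi_i-\hat\kappa_i)$. Let $\nu_i$ be the $G$-norm of the $i$th column of $H(H+X^2)^{-1}$. Every vector $V$ satisfies $|V_i|\le H_{ii}^{1/2}\|V\|_G$. So the Jacobian has operator norm at most
$$\sum_i|2U_i\Phi_i-\hat\kappa_i|\,\nu_iH_{ii}^{1/2}.\tag{A.9}$$

Since $H\preceq H+X^2$, we have $\nu_i^2\le[(H+X^2)^{-1}]_{ii}\le4P$. For invertible $X$, we also have $H(H+X^2)^{-1}=(G+X^{-2})^{-1}X^{-2}$, which gives $\nu_i\le H_{ii}^{1/2}/U_i^2$. By continuity, this second bound holds whenever $U_i\ne0$. In that case $2U_i\Phi_i-\hat\kappa_i=2U_i^+/U_i+\hat\kappa_i$.

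Lemma 3(b) and (A.2) now bound the terms of (A.9):

- A coordinate with $U_i\ge B/4$ contributes $O(P^4/B^2)$.
- A coordinate of pair 0 contributes $O(B^{12}B^{-19})$.
- On $\mathcal D_2$, the flag has $|2h\Phi_h-\hat\kappa_h|=O(P^2/B)$. By the first bound on $\nu_i$, it contributes $O(P^3/B)$.

The sum is $o(1)$, and both sets are convex. □

*Proof of Theorem 1.* The nonzero true coefficients are $\kappa_j/d$ for $j\in J$, together with $3B^{12}$ and $B^{12}$. This gives the values in (i), and (C3) follows by substitution. By (A.2),
$$\operatorname{tr}A^{-1}=\lambda_n^{-1}\sum_is_i^2H_{ii}+\frac1n=O(B^{-5}),$$
where $s_i$ is the scale of the pair containing $i$. On $\mathcal E$, the least squares error is therefore $O(mB^{-5/2})=o(B^{-2})$. Thresholding at $B^{-2}$ removes only the last predictor, and by orthogonality it returns $\hat\theta^{or}$. This proves (i).

We prove (ii)–(iv) on $\mathcal E$. For the last predictor, (3) gives
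$$\theta_p^+=\theta_p\,\theta_p^{LS}\,\frac{\theta_p-d\lambda_n/n}{\theta_p^2+\lambda_n/n},\qquad\text{so}\qquad|\theta_p^+|\le\Big(\frac m{2\sqrt{\lambda_n}}+\frac{|d|m}{\sqrt n}\Big)|\theta_p|.$$
This coordinate therefore tends to zero. It remains to follow the scaled iterates $U^t$.

*Step 1: the machine runs.* Let $T$ be the first $t$ with $a^t>\eta$, and put $\tau_t=\log(Ba^t/\eta)$. By Lemma 3(a), $U^0$ satisfies the hypotheses of Lemma 4. Also $x^0=x^\circ+O(\eta)$ and $\tau_0=m^{-1}+O(m^{-2})$.

We argue by induction while $t<T$ and $t\le2\log_2m$. Equation (A.6) gives $\tau_{t+1}=2\tau_t+O(m^{-3})$, so
$$\tau_{t+1}=2^{t+1}\big(m^{-1}+O(m^{-2})\big)>0.\tag{A.10}$$
By (A.7), the sequence $x^0,\dots,x^t$ satisfies the hypothesis of Lemma 1. Since $a^{t+1}>0$, equation (A.7) also gives
$$x^{t+1}\ge F(x^t)-O(\eta)\ge1/(2m).\tag{A.11}$$
Thus $U^{t+1}$ satisfies the hypotheses of Lemma 4, even when $t+1=T$.

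The inequality $a^t>\eta$ means $\tau_t>\log B$. By (A.10), $2^T$ has order $m\log m$. In particular, $\log_2m<T<2\log_2m$.

*Step 2: the timer ends the run.* Suppose $U^t$ satisfies the hypotheses of Lemma 4 and $a^t>\eta$. Then $a^{t+1}\ge\eta B/2$ by (A.6). Since $F(x^t)=O(m^{15})$, every coordinate of $x^{t+1}$ is $(1+o(1))a^{t+1}$. The hypotheses therefore hold for all later times. For $t\ge T+2$, the timer and all coordinates of $x^t$ equal $(1+o(1))B$.

*Step 3: the flag when $\Pi$ does not halt.* Lemma 1, (A.11) and Step 2 give $g^t\ge4-o(1)$ for all $t$. If $h^t\ge1$, then (A.8) gives $h^{t+1}\ge g^{t+1}/2-o(1)\ge1$. Since $h^0\ge1$, this holds for all $t$. Hence $U^t\in\mathcal D_1$ for $t\ge T+2$.

*Step 4: the flag when $\Pi$ halts.* Let the halting time be $t_0$, which does not depend on $m$. For $t_0<t<T$ we have $g^t=1+o(1)$. During these steps,
$$|h^+|\le\frac{1.1h^2+|h|/B}{1+h^2}+O(B^{-3}).$$
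One step gives $|h|\le1.2$. Since $|h^+|\le0.6|h|+O(B^{-3})$, five more give $|h|\le0.1$. While $|h|\ge B^{-1/2}$ we have $|h^+|\le2h^2$. So $|h|<B^{-1/2}$ after $O(\log\log m)$ further steps. Three more steps give $|h|\le B^{-2}$. All this happens before time $T$.

For every $U\in\mathcal D$ with $|h|\le B^{-2}$, equation (A.4) and Lemma 3(b) give
$$|h^+|\le|h|\big(|h\Phi_h|+|\hat\kappa_h|\big)=O(P^2/B)\,|h|.$$
Therefore $h^t\to0$, and $U^t\in\mathcal D_2$ for $t\ge T+2$.

*Step 5: convergence.* In both cases, Lemma 5 shows that $\|U^{t+1}-U^t\|_G$ eventually decreases geometrically. So the limit $U^\infty$ exists, which proves (ii). In the halting case its flag coordinate is zero. The corresponding true coefficient is $1/(dB)$, and its standard error is $O(B^{-5/2})$. This proves (iv).

*Step 6: efficiency.* Suppose $\Pi$ does not halt. Then $U^\infty\in\mathcal D_1$, so BALT has the true support. By (A.4),
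$$U^\infty-\hat U=-H\omega,\qquad\omega_i=(1+\hat\kappa_i)/U_i^\infty .$$
Put $\omega_i^*=(1+\kappa_i)/U_i^*=1/U_i^*+ds_i$. The two entries of $\omega^*$ agree on each pair in $J$, and they differ by $2/3$ on pair 0. Also $\omega_i^*/s_i=d+1/\theta_{0i}=O(B)$. Thus (A.1) gives
$$\lambda_n\|\omega^*\|_H^2=O(\lambda_nB^{-19})+O(\lambda_n^2B^2/n)=o(1).$$
Next,
$$\omega_i-\omega_i^*=\frac{\kappa_i(\hat U_i-U_i^*)-(1+\kappa_i)(U_i^\infty-U_i^*)}{U_i^*U_i^\infty},\qquad\sum_i\frac{H_{ii}(1+|\kappa_i|)}{U_i^*U_i^\infty}=O(P^2/B^2).$$
Using $|V_i|\le H_{ii}^{1/2}\|V\|_G$ again, we obtain
$$\|U^\infty-\hat U\|_G=\|\omega\|_H\le\|\omega^*\|_H+O(P^2/B^2)\big(\|\hat U-U^*\|_G+\|U^\infty-\hat U\|_G\big).$$
With (A.3), this yields $\|Z(\hat\theta^*-\hat\theta^{or})\|=\sqrt{\lambda_n}\,\|U^\infty-\hat U\|_G=o(1)$. This proves (iii). □

*Proof of Corollary 1.* If the algorithm missed only finitely many such $\mathcal F_k$, the set of inputs on which $\Pi$ does not halt would be recursively enumerable. This contradicts Minsky's theorem and the undecidability of halting, which proves (a).

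For (b), let $k$ correspond to a machine that searches for a contradiction in ZFC. The proof of Theorem 1 can be carried out in ZFC. It shows that the oracle property on $\mathcal F_k$ is equivalent to the consistency of ZFC. Gödel's second incompleteness theorem gives the claim. □

*Proof of Corollary 2.* Choose a positive integer $i$ with $1/(2i+1)\le\epsilon$, and put $\rho=n^i$. In $\mathcal F_k$, keep $\lambda_n$ and replace $(n,A,\theta_0,d,\xi_n)$ by $(\rho^2n,\ \rho^2A,\ \theta_0/\rho,\ \rho d,\ \rho^2\xi_n)$.

Use the scales $s_j/\rho$. Then $G$, the scaled ridge criterion, (A.3), (A.4) and the contraction bound for the last predictor are unchanged. So are the ratios of coefficients to standard errors. Hence (ii)–(iv) still hold.

The first quantity in (C3) decreases and the other three are unchanged. The correlation matrix is also unchanged. Its smallest eigenvalue is at least $1/n=(\rho^2n)^{-1/(2i+1)}$. □

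*Proof of Theorem 2.* The vector $Z^\top y$ has the law of $A\theta_0+A^{1/2}e$, where $e\sim N(0,I_p)$. Put $\Lambda(m,e)=\min\{1,\|\hat\theta-\hat\theta^{or}\|_A\}$ if $\hat\theta$ exists and has the true support, and $\Lambda(m,e)=1$ otherwise. The oracle property is equivalent to $\mathbb E\Lambda(m,e)\to0$.

For large real $m$, the function $\Lambda$ is semialgebraic, and a defining formula can be computed from the input. A semialgebraic function of one variable is eventually monotone [18]. So $\Lambda_\infty(e)=\lim_m\Lambda(m,e)$ exists for every $e$. By dominated convergence, the oracle property holds exactly when $\{e:\Lambda_\infty(e)\ne0\}$ is a null set.

This set is semialgebraic, so it is null exactly when its interior is empty. The latter condition is a first-order sentence over the real field, and Tarski's algorithm [19] decides it. □
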